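\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vtran}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]

\title{A One-Step Convergence Proof for Sufficient Descent Riemannian Conjugate Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sakai and Iiduka: a Riemannian conjugate gradient method whose parameter is bounded in absolute value by the Fletcher--Reeves parameter converges globally under the strong Wolfe conditions. The standard proof solves a recurrence for the lengths of the search directions and compares Zoutendijk's series with the harmonic series. We instead write down one nonnegative quantity that would eventually drop by a fixed amount at every iteration if the gradients stayed away from zero. The proof is self-contained and uses no series and no growth estimate for the search directions. The same inequality also covers the endpoint value $1/2$ of the curvature constant and the Dai--Yuan-type methods.
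\end{abstract}

\section{Introduction}
Nonlinear conjugate gradient methods minimize a smooth function by moving along the negative gradient plus a multiple $\beta$ of the preceding direction. The oldest choice of this multiple is the parameter $\beta^\mathrm{FR}$ of Fletcher and Reeves \cite{fletcher1964}. Zoutendijk \cite{zoutendijk1970} proved convergence of their method for exact line searches, and Al-Baali \cite{albaali1985} did so under the strong Wolfe conditions with curvature constant $c_2<1/2$. Gilbert and Nocedal \cite{gilbert1992} extended Al-Baali's theorem to all parameters with $\abs{\beta}\leq\beta^\mathrm{FR}$, including the hybrid parameter of Hu and Storey \cite{hu1991}. The conditions on the line search were later relaxed in \cite{liu1995, dai1996, daihan1999}.

On a Riemannian manifold, steps are taken with a retraction, and directions are carried between tangent spaces by a vector transport \cite{absil2008}. Ring and Wirth \cite{ring2012} obtained Al-Baali's theorem in this setting for transports that do not lengthen the search direction. Sato and Iwai \cite{sato2015} removed this restriction by rescaling the transported vector. In \cite[Theorem 3.3]{sakai2021}, Sakai and Iiduka proved global convergence for the whole range $\abs{\beta}\leq\beta^\mathrm{FR}$, and Sato \cite{sato2022} subsequently allowed more general transports.

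All proofs of these theorems that we know follow one plan. They assume that the gradients stay away from zero, estimate the growth of the search directions over the whole run, and deduce that a certain series diverges, whereas Zoutendijk's theorem says that it converges. The most economical versions normalize the directions first, as Dai and Yuan did in \cite{dai1996, dai1999}. The recent analysis of vector optimization by Lucambio P\'erez and Prudente \cite[Theorem 4.3]{lucambio2026} also follows this plan.

In this paper, we prove the theorem of Sakai and Iiduka, under its original hypotheses, from one inequality between consecutive iterations. If $x_k$, $g_k$, and $\eta_k$ are the iterate, gradient, and search direction, the inequality concerns
\begin{align*}
V_k=\Bigl(f(x_k)-\lim_{j\to\infty}f(x_j)\Bigr)\frac{\norm{\eta_k+g_k}^2}{\norm{g_k}^4}\geq 0.
\end{align*}
The estimates for a single iteration are classical, and we prove them in full. Our contribution is to combine them in $V_k$, which makes Zoutendijk's theorem, the growth estimate, and the comparison of series unnecessary. Weighted function gaps are familiar as potentials in convex optimization \cite{bansal2019}, and the related device of dividing the tail of a series by its current term occurs in the study of Kummer's test \cite{tong1994}. We are not aware of an earlier use of such a quantity for this theorem, even in Euclidean space.

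The rest of the paper has four parts. Section \ref{sec:RCGM} describes the methods. Section \ref{sec:main} proves their sufficient descent properties and the convergence theorem. Section \ref{sec:other} applies the same inequality under other line search conditions, and Section \ref{sec:conclusion} gives a summary.

\section{Riemannian Conjugate Gradient Methods}\label{sec:RCGM}
Throughout, $M$ is a Riemannian manifold with tangent bundle $TM$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of a tangent space $T_xM$; the base point is always determined by the arguments. The symbols $\grad$ and $\mathrm{D}$ stand for the Riemannian gradient and the differential.

\begin{problem}\label{pbl:main}
Given a smooth function $f:M\rightarrow\real$, minimize $f(x)$ over $x\in M$.
\end{problem}

\begin{definition}[Retraction \cite{absil2008}]
A retraction is a smooth map $R:TM\rightarrow M$ whose restriction $R_x$ to each $T_xM$ satisfies $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}_{T_xM}$.
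\end{definition}

A retraction yields the vector transport $\vtran^R_\eta(\xi):=\mathrm{D}R_x(\eta)[\xi]$, where $\eta,\xi\in T_xM$. Algorithm \ref{alg:conjugate} uses it with the scaling factor of Sato and Iwai,\footnote{This is the factor used in the proofs of \cite{sakai2021}. We follow those proofs and \cite{sato2015} in correcting two misprints of \cite{sakai2021}: the interchange of $\eta$ and $\xi$ in the scaling formula (2), and the sign of $g_{k+1}$ in Algorithm 1.}
\begin{align}\label{eq:scaled}
s_k:=\min\left\{1,\frac{\norm{\eta_k}}{\norm{\vtran^R_{\alpha_k\eta_k}(\eta_k)}}\right\},
\end{align}
where $s_k:=1$ if the denominator vanishes.

\begin{algorithm}
\caption{Riemannian conjugate gradient method for Problem \ref{pbl:main} \cite{sato2015, sakai2021}.\label{alg:conjugate}}
\begin{algorithmic}[1]
\REQUIRE A retraction $R$ and a point $x_0\in M$.
\STATE Put $g_0:=\grad f(x_0)$, $\eta_0:=-g_0$, and $k:=0$.
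\WHILE{$g_k\neq 0$}
\STATE Choose $\alpha_k>0$. Put $x_{k+1}:=R_{x_k}(\alpha_k\eta_k)$ and $g_{k+1}:=\grad f(x_{k+1})$.
\STATE Choose $\beta_{k+1}\in\real$ and put
\begin{align}\label{eq:direction}
\eta_{k+1}:=-g_{k+1}+\beta_{k+1}s_k\vtran^R_{\alpha_k\eta_k}(\eta_k).
\end{align}
\STATE Increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

If the algorithm stops, it has reached a stationary point. Statements about convergence therefore concern infinite runs, in which $g_k\neq0$ for all $k$.

Let $\phi_k(\alpha):=f(R_{x_k}(\alpha\eta_k))$. By the chain rule,
\begin{align*}
\phi_k'(0)=\ip{g_k}{\eta_k},\qquad \phi_k'(\alpha_k)=\ip{g_{k+1}}{\vtran^R_{\alpha_k\eta_k}(\eta_k)}.
\end{align*}
Hence \eqref{eq:scaled} and \eqref{eq:direction} give
\begin{align}
\ip{g_{k+1}}{\eta_{k+1}}&=-\norm{g_{k+1}}^2+\beta_{k+1}s_k\phi_k'(\alpha_k),\label{eq:slope}\\
\norm{\eta_{k+1}+g_{k+1}}&\leq\abs{\beta_{k+1}}\norm{\eta_k}.\label{eq:length}
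\end{align}
We call $\eta_k$ a descent direction if $\ip{g_k}{\eta_k}<0$. Sufficient descent means that $\ip{g_k}{\eta_k}\leq-\kappa\norm{g_k}^2$ with $\kappa>0$ independent of $k$.

For constants $0<c_1<c_2<1$, the \emph{strong Wolfe conditions} on $\alpha_k$ are
\begin{align}
f(x_{k+1})&\leq f(x_k)+c_1\alpha_k\phi_k'(0),\label{eq:Armijo}\\
\abs{\phi_k'(\alpha_k)}&\leq c_2\abs{\phi_k'(0)}.\label{eq:sWolfe}
\end{align}
The \emph{Wolfe conditions} are \eqref{eq:Armijo} and $\phi_k'(\alpha_k)\geq c_2\phi_k'(0)$.

Our main subject is the class of parameters with
\begin{align}\label{eq:FR}
\abs{\beta_{k+1}}\leq\beta_{k+1}^\mathrm{FR}:=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2}.
\end{align}
It contains the Fletcher--Reeves method and the Hybrid2 method of \cite{hu1991, sakai2021}, which truncates the Polak--Ribi\`ere--Polyak parameter to the interval $[0,\beta_{k+1}^\mathrm{FR}]$. Sakai and Iiduka also studied the SD (sufficient descent) method,
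\begin{align}\label{eq:SD}
\beta_{k+1}^\mathrm{SD}:=\ip{g_{k+1}}{\xi_{k+1}}-\mu\norm{\xi_{k+1}}^2s_k\phi_k'(\alpha_k),
\end{align}
where $\mu>1/4$ and $\xi_{k+1}\in T_{x_{k+1}}M$ is arbitrary. The Riemannian form of the Hager--Zhang method \cite{hager2005} is a special case of \eqref{eq:SD}.

\section{Sufficient Descent and Global Convergence Properties}\label{sec:main}

\subsection{Properties of the Hybrid2 method}
We begin with the sufficient descent property \cite[Theorem 3.1]{sakai2021}. The argument is Al-Baali's induction \cite{albaali1985}, written for the ratio
\begin{align*}
t_k:=-\frac{\ip{g_k}{\eta_k}}{\norm{g_k}^2}.
\end{align*}

\begin{theorem}\label{thm:descent}
Suppose that Algorithm \ref{alg:conjugate} satisfies \eqref{eq:Armijo}, \eqref{eq:sWolfe}, and \eqref{eq:FR} at every iteration, with $0<c_1<c_2<1/2$. Then, for every $k$ with $g_k\neq0$,
\begin{align*}
0<\kappa:=\frac{1-2c_2}{1-c_2}\leq t_k\leq\frac{1}{1-c_2}.
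\end{align*}
\end{theorem}
\begin{proof}
By \eqref{eq:slope}, \eqref{eq:FR}, $0\leq s_k\leq1$, and \eqref{eq:sWolfe},
\begin{align}\label{eq:ratio}
\abs{t_{k+1}-1}\leq\frac{\abs{\phi_k'(\alpha_k)}}{\norm{g_k}^2}\leq c_2\abs{t_k}.
\end{align}
Since $t_0=1$, induction gives $\abs{t_k-1}\leq c_2/(1-c_2)$, which is the claim.
\end{proof}

The convergence theorem uses the following hypothesis, which is \cite[Assumption 3.1]{sakai2021}.

\begin{assumption}\label{asm:main}
The smooth function $f$ is bounded below, and there is a constant $L>0$ such that
\begin{align*}
\abs{\mathrm{D}(f\circ R_x)(\tau u)[u]-\mathrm{D}(f\circ R_x)(0_x)[u]}\leq L\tau
\end{align*}
for all $x\in M$, all unit vectors $u\in T_xM$, and all $\tau\geq0$.
\end{assumption}

\begin{theorem}[{Sakai and Iiduka \cite[Theorem 3.3]{sakai2021}}]\label{thm:main}
Let Assumption \ref{asm:main} hold. Suppose that Algorithm \ref{alg:conjugate} satisfies \eqref{eq:Armijo}, \eqref{eq:sWolfe}, and \eqref{eq:FR} at every iteration, with $0<c_1<c_2<1/2$. Then
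\begin{align*}
\liminf_{k\to\infty}\norm{g_k}=0.
\end{align*}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:descent}, $\phi_k'(0)<0$. Condition \eqref{eq:sWolfe} and Assumption \ref{asm:main}, with $u=\eta_k/\norm{\eta_k}$ and $\tau=\alpha_k\norm{\eta_k}$, give
\begin{align*}
(1-c_2)\abs{\phi_k'(0)}\leq\phi_k'(\alpha_k)-\phi_k'(0)\leq L\alpha_k\norm{\eta_k}^2.
\end{align*}
Inserting this bound on $\alpha_k$ into \eqref{eq:Armijo}, we get
\begin{align}\label{eq:decrease}
f(x_k)-f(x_{k+1})\geq c\,\frac{\ip{g_k}{\eta_k}^2}{\norm{\eta_k}^2},\qquad c:=\frac{c_1(1-c_2)}{L}.
\end{align}
As $f$ is bounded below, $\Delta_k:=f(x_k)-\lim_{j\to\infty}f(x_j)$ is well defined and decreases to $0$. Put
\begin{align*}
V_k:=\Delta_k\frac{\norm{\eta_k+g_k}^2}{\norm{g_k}^4}\geq0.
\end{align*}
Using in turn \eqref{eq:length} with \eqref{eq:FR}, then \eqref{eq:decrease}, and then
$\norm{\eta_k}^2-\norm{\eta_k+g_k}^2=(2t_k-1)\norm{g_k}^2\leq t_k^2\norm{g_k}^2$, we obtain
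\begin{align}\label{eq:key}
V_{k+1}
\leq\Delta_{k+1}\frac{\norm{\eta_k}^2}{\norm{g_k}^4}
\leq\Delta_k\frac{\norm{\eta_k}^2}{\norm{g_k}^4}-ct_k^2
\leq V_k-t_k^2\left(c-\frac{\Delta_k}{\norm{g_k}^2}\right).
\end{align}
If $\liminf_{k\to\infty}\norm{g_k}>0$, then $\Delta_k/\norm{g_k}^2\to0$, so $V_{k+1}\leq V_k-c\kappa^2/2$ for all large $k$. This is impossible for a nonnegative sequence.
\end{proof}

Let us compare this with the normalized form of the standard proof. Both arguments use Al-Baali's induction, the usual Wolfe estimate \eqref{eq:decrease}, and the expansion of one square; expanding $\norm{\eta_k+g_k}^2$ for this purpose is taken from Dai and Yuan \cite{dai1999}. The standard proof then has three further stages. It sums \eqref{eq:decrease} to get Zoutendijk's theorem. It iterates the recurrence for the directions to get $\norm{\eta_k}^2/\norm{g_k}^4=O(k)$ when the gradients stay away from zero. Finally, it sets these two results against the divergence of the harmonic series. Here all three stages are replaced by the facts that $\Delta_k\to0$ and $V_k\geq0$. The first of these is the reason for measuring the gap from $\lim_j f(x_j)$ instead of $\inf f$.

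The proof also gives a quantitative statement. Its last step only needs $\Delta_k/\norm{g_k}^2\leq c/2$ for all large $k$, so this bound must fail infinitely often. That is,
\begin{align*}
\norm{g_k}^2<\frac{2L}{c_1(1-c_2)}\Bigl(f(x_k)-\lim_{j\to\infty}f(x_j)\Bigr)\quad\text{for infinitely many }k.
\end{align*}

\subsection{A Property of the SD method}
The remaining theorem proved in \cite{sakai2021}, Theorem 3.4 there, is independent of the above. We include it for completeness. The proof is the argument of \cite{hager2005, sakai2021} written as a completed square.

\begin{theorem}\label{thm:SD}
For arbitrary step sizes, Algorithm \ref{alg:conjugate} with the parameter \eqref{eq:SD} satisfies $\ip{g_k}{\eta_k}\leq-\bigl(1-\frac{1}{4\mu}\bigr)\norm{g_k}^2$ for every $k$.
\end{theorem}
\begin{proof}
For $k=0$, this follows from $\eta_0=-g_0$. For $k\geq1$, put $z:=s_{k-1}\phi_{k-1}'(\alpha_{k-1})\xi_k$. By \eqref{eq:slope} and \eqref{eq:SD},
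\[
\ip{g_k}{\eta_k}+\norm{g_k}^2=\ip{g_k}{z}-\mu\norm{z}^2=\frac{\norm{g_k}^2}{4\mu}-\mu\norm{z-\frac{g_k}{2\mu}}^2.\qedhere
\]
\end{proof}

\section{Other Line Search Conditions}\label{sec:other}
This section, which is not needed for Theorem \ref{thm:main}, shows that \eqref{eq:key} reaches beyond the hypotheses of that theorem. The Euclidean form of (P1) below is due to \cite{liu1995, dai1996, daihan1999}. Case (P2) concerns the Dai--Yuan parameter
\begin{align*}
\beta_{k+1}^\mathrm{DY}:=\frac{\norm{g_{k+1}}^2}{d_k},\qquad d_k:=s_k\phi_k'(\alpha_k)-\phi_k'(0);
\end{align*}
see \cite{dai1999, dai2001} for Euclidean space and \cite{sato2016, sato2022} for manifolds. The idea of treating both parameters as ratios $\omega_{k+1}/\omega_k$ comes from \cite{dai2003} and is also used in \cite{lucambio2026}.

\begin{proposition}\label{prop:other}
Let Assumption \ref{asm:main} hold, and let $0<c_1<c_2<1$. Then Algorithm \ref{alg:conjugate} satisfies $\liminf_{k\to\infty}\norm{g_k}=0$ in each of the following cases.
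\begin{description}
\item[(P1)] The strong Wolfe conditions and \eqref{eq:FR} hold, and every $\eta_k$ is a descent direction. The last requirement is automatic if $c_2\leq1/2$.
\item[(P2)] The Wolfe conditions hold, and $0\leq\beta_{k+1}\leq\beta_{k+1}^\mathrm{DY}$ for every $k$.
\end{description}
\end{proposition}
\begin{proof}
We first check that, in both cases, all directions are descent directions and there are numbers $\omega_k>0$ such that $\abs{\beta_{k+1}}\leq\omega_{k+1}/\omega_k$ and $t_k:=-\ip{g_k}{\eta_k}/\omega_k$ does not tend to $0$.

In (P1), take $\omega_k:=\norm{g_k}^2$. Inequality \eqref{eq:ratio} holds for any $c_2$ and excludes $t_k\to0$. If $c_2\leq1/2$, it also gives $0<t_k<2$ by induction.

In (P2), take $\omega_k:=-\ip{g_k}{\eta_k}$, so that $\omega_0>0$. If $\omega_k>0$, then $d_k\geq(1-s_kc_2)\omega_k>0$, and \eqref{eq:slope} gives
\begin{align*}
\omega_{k+1}=\bigl(\norm{g_{k+1}}^2-\beta_{k+1}d_k\bigr)+\beta_{k+1}\omega_k.
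\end{align*}
The two summands are nonnegative and not both zero. Hence $\omega_{k+1}>0$ and $\beta_{k+1}\leq\omega_{k+1}/\omega_k$, while $t_k=1$ for all $k$.

The derivation of \eqref{eq:decrease} uses only descent and the Wolfe conditions, so $\Delta_k$ again decreases to $0$. Put $V_k:=\Delta_k\norm{\eta_k+g_k}^2/\omega_k^2$. Since
\begin{align*}
\norm{\eta_k}^2-\norm{\eta_k+g_k}^2=2t_k\omega_k-\norm{g_k}^2\leq\frac{t_k^2\omega_k^2}{\norm{g_k}^2},
\end{align*}
inequality \eqref{eq:key} holds with $\omega_k^2$ in place of $\norm{g_k}^4$. If $\liminf_{k\to\infty}\norm{g_k}>0$, then $0\leq V_{k+1}\leq V_k-ct_k^2/2$ for all large $k$. Thus $V_k$ converges and $t_k\to0$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proved the global convergence theorem of Sakai and Iiduka from the one-step inequality \eqref{eq:key}, without Zoutendijk's theorem or an estimate for the growth of the search directions. The same inequality covers the case $c_2=1/2$ and the Dai--Yuan-type methods. Taking $M=\real^n$ and $R_x(\eta)=x+\eta$ gives an equally short proof of the theorems of Al-Baali and of Gilbert and Nocedal for functions that are bounded below and have a Lipschitz continuous gradient.

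\end{document}
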